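# Split Problems with Bi-Lipschitz Operators: The Exact Worst-Case Threshold for Strongly Monotone Kernels in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

Ma's algorithm for the split variational inequality and equilibrium problem needs a strongly monotone mapping $\Psi$ relative to which the operator $A$ is inverse strongly monotone. We consider classes of uniformly bi-Lipschitz operators, on a whole Hilbert space of dimension at least five, that are defined by quadratic inequalities and contain all small Lipschitz perturbations of some multiple of the identity. Either one shift $\Psi=\lambda I+A$ works throughout the class, or some member of the class admits no $\Psi$ at all.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to H$ is an operator. We are concerned with the following question.

*Problem 1.* Find a strongly monotone mapping $\Psi:H\to H$ such that
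$$\langle \Psi(u)-\Psi(v),Au-Av\rangle\ge 0,\quad \forall u,v\in H. \tag{1}$$

We call a solution a *kernel* of $A$. The problem comes from Ma [1], who seeks a solution $x$ of a general variational inequality [2] such that $\Psi(x)$ solves an equilibrium problem. Theorem 9 of [1] gives strong convergence when $\Psi$ is a weakly continuous, strongly monotone surjection and the left side of (1) is at least $\varsigma\|Au-Av\|^2$. If the constraint set is $H$, the variational inequality reads $Ax=0$, whatever $\Psi$ is. Thus $\Psi$ is a change of variable that lets the theorem handle nonmonotone operators. We ask how far this freedom reaches.

For matrices the answer is known. A real matrix without eigenvalues in $(-\infty,0]$ is a product of two matrices with positive definite symmetric parts [3, 4], and the right factor is a kernel. For nonlinear operators, (1) has been studied as monotonicity of a pair; see [5–7] for algorithms and for constructions of $\Psi$ in special cases. Methods for given compositions of monotone operators appear in [8]. We know of no published exact criterion for the nonlinear classes considered here.

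Take a class of uniformly bi-Lipschitz operators defined by any family of quadratic inequalities between $u-v$ and $Au-Av$. Assume that it contains all small Lipschitz perturbations of some multiple of the identity. Let $\sigma_1,\sigma_2\ge0$ be the least constants such that all its members satisfy
$$\begin{aligned}\langle Au-Av,u-v\rangle&\ge-\sigma_1\|u-v\|^2,\\ \langle Au-Av,u-v\rangle&\ge-\sigma_2\|Au-Av\|^2.\end{aligned} \tag{2}$$
For $\dim H\ge5$, we prove that every member has a kernel if and only if
$$\sigma_1\sigma_2<1. \tag{3}$$
Sufficiency is elementary and uses a shift $\lambda I+A$; such shifts occur for symmetric matrices in [6]. Our main contribution is necessity, for which the kernel may depend arbitrarily on $A$ and need not be continuous. When (3) fails, one member makes Ma's algorithm stall, on suitable solvable data, for every strongly monotone surjection $\Psi$.

For example, consider the operators that stretch differences by factors in $[m,M]$, where $0<m<M$, and turn them through at most an obtuse angle $\theta$. In dimension at least five, they all have kernels exactly when $\cos^2\theta<m/M$. For $M/m=4$ the threshold is $120^\circ$, whereas for matrices it is $180^\circ$.

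The proof builds a torus $U(s,t)$ together with $A$. We make $\|U_s\|$ arbitrarily large while keeping $U_{ss}+(A\circ U)_{tt}$ fixed, and summation by parts then forces every kernel to be large. This last step is modeled on the duality between stresses and expansive motions [9]. The torus comes from a third-order version of the Nash–Kuiper construction [10, 11], with the corrugation profile used in [12]. Preserving a linear differential constraint by a potential is a standard device of convex integration; see, for example, [13].

## 2. Basic Concepts

Let $\zeta,\varsigma>0$. We say that

(i) $\Psi$ is $\zeta$-*strongly monotone* if $\langle\Psi(u)-\Psi(v),u-v\rangle\ge\zeta\|u-v\|^2$ for all $u,v$;

(ii) $A$ is $\varsigma$-*inverse strongly $\Psi$-monotone* if $\langle\Psi(u)-\Psi(v),Au-Av\rangle\ge\varsigma\|Au-Av\|^2$ for all $u,v$.

Let $\mathcal Q$ be a family of quadratic forms
$$q(x,y)=q_1\|x\|^2+2q_2\langle x,y\rangle+q_3\|y\|^2$$
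with real coefficients. Regard the complex plane $\mathbb C$ as a Euclidean plane and put
$$\Omega=\{\omega\in\mathbb C:q(1,\omega)\ge0\text{ for all }q\in\mathcal Q\}.$$
For $x\ne0$, let $\omega(x,y)$ be the number in the closed upper half-plane with real part $\langle x,y\rangle/\|x\|^2$ and modulus $\|y\|/\|x\|$.

The class $\mathcal C(\Omega)$ consists of all $A:H\to H$ with $q(u-v,Au-Av)\ge0$ for all $q\in\mathcal Q$ and $u,v\in H$. Equivalently,
$$\omega(u-v,Au-Av)\in\Omega\quad\text{whenever }u\ne v. \tag{4}$$
In the language of [14], the scaled relative graph of $A$ lies in $\Omega$. We say that $A$ is *locally in* $\Omega$ if each point has a neighborhood on which (4) holds. We always assume that

(R1) $\Omega$ is compact and $0\notin\Omega$;

(R2) some real number $r$ is an interior point of $\Omega$.

These are the two assumptions on the class made in Section 1. The constants in (2) are
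$$\sigma_1=\max_{\omega\in\Omega}(-\operatorname{Re}\omega)_+,\qquad \sigma_2=\max_{\omega\in\Omega}(-\operatorname{Re}\omega^{-1})_+ .$$

Write $\operatorname{Gr}(x,y)$ for the $2\times2$ Gram matrix of $x,y$, and set
$$\Gamma=\{\operatorname{Gr}(x,y):x,y\in\mathbb C,\ x\ne0,\ \omega(x,y)\in\Omega\}.$$
Each $q$ is linear in the Gram matrix, so $\Gamma$ is a convex cone. If $x,y$ are independent, then $\operatorname{Gr}(x,y)\in\operatorname{int}\Gamma$ exactly when $\omega(x,y)\in\operatorname{int}\Omega$. Fix a nonreal $\omega_0\in\operatorname{int}\Omega$ and put
$$G_0=\operatorname{Gr}(1,\omega_0)\in\operatorname{int}\Gamma.$$

The remaining notions concern $\mathbb R^5$. Matrices carry the operator norm. Let $\mathcal O$ be the set of $5\times5$ matrices $X$ such that $\omega(h,Xh)\in\operatorname{int}\Omega$ for all $h\ne0$. This set is open, by compactness of the unit sphere, and invariant under orthogonal conjugation.

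A *frame* is a $5\times4$ matrix $F=[f_1\ f_2\ f_3\ f_4]$ of rank four. Let $\Lambda(F)$ be the linear mapping that acts

(i) on $\operatorname{span}(f_1,f_2)$ as the rotation-dilation sending $f_1$ to $f_2$;

(ii) on $\operatorname{span}(f_3,f_4)$ as the rotation-dilation sending $f_3$ to $f_4$;

(iii) on the line orthogonal to all four columns as multiplication by $r$.

Explicitly, $\Lambda(F)f_2=(2\langle f_1,f_2\rangle f_2-\|f_2\|^2f_1)/\|f_1\|^2$, and similarly for $f_4$. Thus $\Lambda$ is smooth. Frames with the same Gram matrix give orthogonally conjugate mappings. Hence whether $\Lambda(F)\in\mathcal O$ depends only on $F^TF$, and
$$\mathcal G=\{F^TF:F\text{ is a frame and }\Lambda(F)\in\mathcal O\}$$
is an open set of positive definite $4\times4$ matrices.

Let $B$ be the open ball of radius $2$ about the origin of $\mathbb R^5=\mathbb C\times\mathbb C\times\mathbb R$. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$ be the flat torus, with points $\xi=(s,t)$. Define
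$$\Lambda_0=\operatorname{diag}(\omega_0,\omega_0,r),\qquad U^0=(e^{is},e^{it},0),\qquad V^0=\Lambda_0U^0.$$
Given $A:\mathbb R^5\to\mathbb R^5$ and a smooth embedding $U:\mathbb T\to B$, write $V=A\circ U$. We call $(A,U)$ a *configuration* if

(P1) $A$ is locally in $\Omega$ and equals $\Lambda_0$ off a compact subset of $B$;

(P2) $A$ is smooth near $U(\mathbb T)$, the matrix $F=[U_s\ V_s\ U_t\ V_t]$ is everywhere a frame, and $DA\circ U=\Lambda(F)$;

(P3) $U_{ss}+V_{tt}=U^0_{ss}+V^0_{tt}$.

A matrix $G$ is *attainable* if, for every $\varepsilon>0$, some configuration satisfies $\|F^TF-G\|<\varepsilon$ on $\mathbb T$. The configuration $(\Lambda_0,U^0)$ shows that $G_0\oplus G_0$ is attainable.

## 3. Useful Lemmas

We first recall three known facts and then prove the three lemmas on which the construction rests.

**Lemma 2** (see [15]). *Suppose that $\varrho:H\times H\to\mathbb R$ satisfies, for all $u,v,w\in H$,*

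(F1) *$\varrho(u,u)=0$;*

(F2) *$\varrho(u,v)+\varrho(v,u)\le0$;*

(F3) *$\limsup_{t\downarrow0}\varrho(tw+(1-t)u,v)\le\varrho(u,v)$;*

(F4) *$\varrho(u,\cdot)$ is convex and lower semicontinuous.*

*For $\varpi>0$ and $x\in H$, exactly one $z\in H$ satisfies*
$$\varpi\varrho(z,y)+\langle y-z,z-x\rangle\ge0,\quad\forall y\in H. \tag{5}$$
*The mapping $R_\varpi:x\mapsto z$ is nonexpansive. Its fixed point set is $\operatorname{EP}(\varrho)=\{z:\varrho(z,y)\ge0\text{ for all }y\}$.*

**Lemma 3** (see [16]). *A $\delta$-Lipschitz mapping from a subset of $\mathbb R^5$ into $\mathbb R^5$ has a $\delta$-Lipschitz extension to $\mathbb R^5$.*

**Lemma 4** (see [17]). *A monotone mapping from $\mathbb R^5$ into itself is locally bounded.*

**Lemma 5.** *If $A:\mathbb R^5\to\mathbb R^5$ is locally in $\Omega$ and agrees with a linear mapping off a bounded set, then $A\in\mathcal C(\Omega)$.*

*Proof.* Let $q\in\mathcal Q$. If $q$ is positive semidefinite, there is nothing to prove. Otherwise $q$ is indefinite, because $q(1,\omega_0)\ge0$ and $G_0$ is positive definite. Hence
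$$q(x,y)=\|a_1x+a_2y\|^2-\|a_3x+a_4y\|^2,\qquad a_1a_4\ne a_2a_3.$$
Put $S_1=a_1I+a_2A$ and $S_2=a_3I+a_4A$. These mappings are continuous by (R1), and locally
$$\|S_2u-S_2v\|\le\|S_1u-S_1v\|. \tag{6}$$
If both sides of (6) vanish, then $u=v$. So $S_1$ is locally injective, and it is a local homeomorphism by invariance of domain.

Off a bounded set, $S_1$ agrees with a linear mapping, which must be injective. Thus $S_1$ is proper. It is therefore a covering of $\mathbb R^5$, and hence a homeomorphism. By (6), $S_2S_1^{-1}$ is locally nonexpansive. Subdividing segments shows that it is nonexpansive, so (6) holds for all $u,v$. □

For $(k,l)\in\mathbb Z^2\setminus\{0\}$, define
$$w_{k,l}=(kl^2,\,-k^3,\,l^3,\,-k^2l)^T.$$

**Lemma 6.** *Let $\mathcal K\subset\mathcal G$ be compact and let $w=w_{k,l}$. There is $\eta_0>0$ such that $G+\eta ww^T$ is attainable whenever $G\in\mathcal K$ is attainable and $0\le\eta\le\eta_0$.*

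*Proof.* Choose a compact neighborhood $\mathcal K'\subset\mathcal G$ of $\mathcal K$. Let $\mathcal F$ be the compact set of frames with $F^TF\in\mathcal K'$. Write $P(F)=[f_1\ f_3]$, so that $P(F)=DU$ in a configuration. Choose $\delta,c>0$ such that, for every $F\in\mathcal F$,
$$\|X-\Lambda(F)\|\le3\delta\ \Longrightarrow\ X\in\mathcal O,\qquad \|P(F)h\|\ge3c\|h\|\quad(h\in\mathbb R^2). \tag{7}$$
We may assume that $\eta>0$.

*Step 1 (a loop of frames).* For a frame $F$, put
$$p=F(F^TF)^{-1}w,\qquad \ell=\|p\|^{-1},\qquad e=\ell p,\qquad \ell'=\sqrt{\ell^2+\eta}.$$
Then $\|e\|=1$ and $F^Te=\ell w$. Let $\nu$ be the unit vector orthogonal to the columns of $F$ with $\det[F\ \nu]>0$.

The Bessel function $J_0(a)=\frac1{2\pi}\int_0^{2\pi}\cos(a\cos\vartheta)\,d\vartheta$ satisfies $J_0(0)=1$, $J_0(\pi)<0$, and $J_0'<0$ on $(0,\pi)$. So $J_0(a)=\ell/\ell'$ has a unique solution $a\in(0,\pi)$, which depends smoothly on $F$. Define
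$$\phi(F,\vartheta)=\bigl(\ell'\cos(a\cos\vartheta)-\ell\bigr)e+\ell'\sin(a\cos\vartheta)\,\nu,\qquad \widehat F=F+\phi w^T.$$
The function $\phi$ has mean zero in $\vartheta$. Since $F^T\phi=\ell\langle e,\phi\rangle w$ and $\|\phi+\ell e\|=\ell'$, we have
$$\widehat F^T\widehat F=F^TF+\bigl(2\ell\langle e,\phi\rangle+\|\phi\|^2\bigr)ww^T=F^TF+\eta ww^T. \tag{8}$$

As $\eta\to0$, we have $\phi\to0$ uniformly on $\mathcal F\times\mathbb R$. Fix $\eta_0$ so small that, for $0<\eta\le\eta_0$, $F\in\mathcal F$, and all $\vartheta$,
$$\begin{gathered}\|P(\widehat F)-P(F)\|<c,\qquad \|\Lambda(\widehat F)-\Lambda(F)\|<\delta,\\ \|(\Lambda(\widehat F)-\Lambda(F))P(\widehat F)\|<c\delta.\end{gathered} \tag{9}$$
For fixed $\eta$, compactness gives a uniform margin in these inequalities.

*Step 2 (the new torus).* Fix $G$ and $\eta$ as in the statement. For small $\varepsilon>0$, take a configuration $(A,U)$ with $\|F^TF-G\|<\varepsilon$, so that $F(\xi)\in\mathcal F$ for all $\xi$. Taking mean-zero primitives three times gives a smooth function $\psi(\xi,\vartheta)$, $2\pi$-periodic in $\vartheta$, with $\partial_\vartheta^3\psi=\phi(F(\xi),\vartheta)$. For a large integer $n$, set
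$$\Phi(\xi)=n^{-3}\psi\bigl(\xi,n(ks+lt)\bigr),\qquad U'=U+\Phi_{tt},\qquad V'=V-\Phi_{ss}.$$
Mixed derivatives commute, so
$$U'_{ss}+V'_{tt}=U_{ss}+V_{tt}. \tag{10}$$

All error terms below are uniform on $\mathbb T$ as $n\to\infty$, with $(A,U)$ and $\eta$ fixed. We have $U'-U=O(1/n)$ and $V'-V=O(1/n)$. The matrix $F'=[U'_s\ V'_s\ U'_t\ V'_t]$ satisfies
$$F'=F+[\Phi_{stt},\ -\Phi_{sss},\ \Phi_{ttt},\ -\Phi_{sst}]=\widehat F+O(1/n), \tag{11}$$
where $\widehat F$ is evaluated at $\vartheta=n(ks+lt)$. By (8), for large $n$ the matrix $F'$ is a frame and
$$\|F'^TF'-G-\eta ww^T\|<\varepsilon. \tag{12}$$

Choose $d_0>0$, independent of $n$, such that $\|DU(\xi)-DU(\xi')\|\le c$ whenever $\operatorname{dist}(\xi,\xi')\le d_0$. Call such pairs *near* and all other pairs *far*. For large $n$, (9) and (11) give $\|DU'-DU\|<c$. Integrating along a shortest segment and using (7), we obtain
$$\|U'(\xi)-U'(\xi')\|\ge c\operatorname{dist}(\xi,\xi')\quad\text{for near pairs}. \tag{13}$$
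For far pairs, the left side has a positive lower bound independent of large $n$, because $U$ is an embedding and $U'\to U$ uniformly. Hence $U'$ is an embedding into $B$.

*Step 3 (the new operator).* By (P2), there is an open neighborhood $N$ of $U(\mathbb T)$, independent of $n$, such that $\overline N\subset B$, the mapping $A$ is smooth near $\overline N$, and
$$\operatorname{dist}\bigl(DA(x),\Lambda(\mathcal F)\bigr)\le\delta,\quad\forall x\in\overline N. \tag{14}$$
For large $n$, the surface $\Sigma=U'(\mathbb T)$ lies in $N$, at a distance from $\mathbb R^5\setminus N$ that is bounded away from zero. On a tubular neighborhood of $\Sigma$ inside $N$, define
$$E(U'(\xi)+y)=V'(\xi)+\Lambda(F'(\xi))y,\qquad y\perp\operatorname{range}DU'(\xi).$$
The definition of $\Lambda$ gives $\Lambda(F')DU'=DV'$. Therefore $E\circ U'=V'$ and $DE\circ U'=\Lambda(F')$. The difference $g=E-A$ satisfies
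$$g\circ U'=O(1/n),\qquad Dg\circ U'=\Lambda(\widehat F)-\Lambda(F)+O(1/n). \tag{15}$$

By (9), (11), and (15), we have $\|D(g\circ U')\|<c\delta$ for large $n$. We can thus fix $n$ so that, for all distinct $x,y\in\Sigma$,
$$\begin{gathered}\|Dg(x)\|<\delta,\qquad \|g(x)-g(y)\|<\delta\|x-y\|,\\ \|g(x)\|<\delta\operatorname{dist}(x,\mathbb R^5\setminus N).\end{gathered} \tag{16}$$
Here the second inequality follows from (13) for near pairs and from the first estimate in (15) for far pairs.

It follows that $g$ is $\delta$-Lipschitz on some compact neighborhood $N'\subset N$ of $\Sigma$. Otherwise, a sequence of violating pairs would converge to a pair $x,y\in\Sigma$. This contradicts the first inequality in (16) if $x=y$, and the second if $x\ne y$. Shrink $N'$ so that the third inequality holds throughout $N'$. The mapping equal to $g$ on $N'$ and to $0$ off $N$ is then $\delta$-Lipschitz. Let $\tilde g$ be its extension from Lemma 3, and put $A'=A+\tilde g$.

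Off $\overline N$, we have $A'=A$. By (14), each point of $\overline N$ is the center of a ball on which $A'-X$ is $3\delta$-Lipschitz for some $X\in\Lambda(\mathcal F)$. For distinct $u,v$ in that ball, a rank-one correction of $X$ gives a matrix $X'$ with
$$A'u-A'v=X'(u-v),\qquad\|X'-X\|\le3\delta.$$
By (7), $X'\in\mathcal O$. Hence $A'$ satisfies (P1). Since $A'=E$ near $\Sigma$, (P2) holds, and (10) gives (P3). So $(A',U')$ is a configuration, and (12) proves the lemma. □

**Lemma 7.** *Let $\beta_1,\beta_2\ge1$ and $T>0$, and put*
$$G_1=\begin{pmatrix}1&-1\\-1&\beta_1\end{pmatrix},\qquad G_2=\begin{pmatrix}\beta_2&-1\\-1&1\end{pmatrix}. \tag{17}$$
*Suppose that $G_0+TG_1$ and $G_0+TG_2$ lie in $\operatorname{int}\Gamma$. Then there is $A\in\mathcal C(\Omega)$ on $\mathbb R^5$, equal to $\Lambda_0$ off a compact subset of $B$, such that every $\zeta$-strongly monotone $\Psi:B\to\mathbb R^5$ satisfying (1) on $B$ obeys*
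$$\sup_B\|\Psi\|\ge\frac{\zeta(1+T)}{1+|\omega_0|}. \tag{18}$$

*Proof.* For $0\le\tau\le T$, set $G(\tau)=(G_0+\tau G_1)\oplus(G_0+\tau G_2)$. Both blocks lie in $\operatorname{int}\Gamma$ by convexity.

We first show that $G(\tau)\in\mathcal G$. If $F^TF=G(\tau)$, the two planes and the line that define $\Lambda(F)$ are mutually orthogonal. So, for $h\neq0$,
$$\operatorname{Gr}(h,\Lambda(F)h)=c_1(G_0+\tau G_1)+c_2(G_0+\tau G_2)+c_3\operatorname{Gr}(1,r)$$
with $c_1,c_2,c_3\ge0$. If $c_1+c_2>0$, this matrix lies in $\operatorname{int}\Gamma$. Otherwise $\omega(h,\Lambda(F)h)=r$. In both cases $\omega(h,\Lambda(F)h)\in\operatorname{int}\Omega$, as required.

Next, direct multiplication gives
$$\begin{aligned}G_1\oplus G_2={}&\tfrac12w_{1,1}w_{1,1}^T+\tfrac12w_{1,-1}w_{1,-1}^T\\&+(\beta_1-1)w_{1,0}w_{1,0}^T+(\beta_2-1)w_{0,1}w_{0,1}^T.\end{aligned} \tag{19}$$
Let $\mathcal K\subset\mathcal G$ be a compact neighborhood of the segment $G([0,T])$. Divide the segment into equal pieces, and split each piece into four increments according to (19). If the pieces are short enough, all intermediate matrices lie in $\mathcal K$ and Lemma 6 applies to every increment. Since $G(0)$ is attainable, so is $G(T)$.

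The upper left entry of $G(T)$ is $1+T$. Put $C_0=\sqrt{1+|\omega_0|^2}$, which is less than $1+|\omega_0|$. There is thus a configuration $(A,U)$ with
$$\|U_s\|^2\ge\frac{C_0(1+T)}{1+|\omega_0|},\qquad\|U_{ss}+V_{tt}\|=C_0\quad\text{on }\mathbb T, \tag{20}$$
where the equality comes from (P3). By Lemma 5, $A\in\mathcal C(\Omega)$.

Let $\Psi$ be as in the statement. We may assume that it is bounded. Put $Y=\Psi\circ U$. On the uniform $n\times n$ grid in $\mathbb T$, let $D_s,D_t$ be the forward difference quotients and $D_{ss},D_{tt}$ the centered second difference quotients. Strong monotonicity and (1) give
$$\zeta\|D_sU\|^2\le\langle D_sY,D_sU\rangle+\langle D_tY,D_tV\rangle.$$
Averaging over the grid and summing by parts, we get
$$\begin{aligned}\zeta\min\|D_sU\|^2&\le-\frac1{n^2}\sum\langle Y,D_{ss}U+D_{tt}V\rangle\\&\le\sup_B\|\Psi\|\cdot\max\|D_{ss}U+D_{tt}V\|.\end{aligned}$$
Since $U$ and $V$ are smooth, letting $n\to\infty$ and using (20) yields (18). □

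## 4. Main Results

We begin with the split problem and the algorithm of [1], written for the constraint set $H$ and the operator $A-b$. We then prove the criterion (3) and draw its consequences for the algorithm.

*Problem 8.* The data are

(1) an operator $A\in\mathcal C(\Omega)$ and a vector $b\in H$;

(2) a strongly monotone surjection $\Psi:H\to H$;

(3) a bifunction $\varrho$ satisfying (F1)–(F4).

The task is to find $x^*$ with $Ax^*=b$ and $\Psi(x^*)\in\operatorname{EP}(\varrho)$. By (R1), there is at most one solution.

*Algorithm 9* (see [1]). Let $\mu_n,\varpi_n>0$ and $\alpha_n,\kappa_n\in[0,1]$.

*Step 0.* Choose $u_0\in H$.

*Step 1.* Compute $v_n=\Psi(u_n)-\mu_n(Au_n-b)$.

*Step 2.* Compute $z_n=R_{\varpi_n}((1-\alpha_n)v_n)$.

*Step 3.* Obtain $u_{n+1}$ from $\Psi(u_{n+1})=\kappa_n\Psi(u_n)+(1-\kappa_n)z_n$.

**Theorem 10.** *Let $\dim H\ge5$, and let $\Omega$ satisfy (R1) and (R2). The following are equivalent:*

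(a) *$\sigma_1\sigma_2<1$;*

(b) *there is $\lambda>0$ such that, for every $A\in\mathcal C(\Omega)$, the mapping $\Psi=\lambda I+A$ is a Lipschitz, strongly monotone bijection and $A$ is inverse strongly $\Psi$-monotone;*

(c) *every $A\in\mathcal C(\Omega)$ has a kernel.*

*Proof.* Assume (a), and choose $\lambda>\sigma_1$ with $\lambda\sigma_2<1$. By (2), $\Psi=\lambda I+A$ has the two monotonicity properties in (b), with
$$\zeta=\lambda-\sigma_1,\qquad\varsigma=1-\lambda\sigma_2. \tag{21}$$
It is Lipschitz by (R1). It is bijective because $u\mapsto u-\epsilon(\Psi(u)-y)$ is a contraction for small $\epsilon>0$ and every $y$. This proves (b). Clearly (b) implies (c).

Now let $\sigma_1\sigma_2\ge1$. We construct a member of $\mathcal C(\Omega)$ without a kernel. If $r<0$, then $A=rI$ is one, so assume $r>0$. Multiplying operators by a positive constant changes neither their kernels nor the product $\sigma_1\sigma_2$. We may therefore assume $\sigma_1=1\le\sigma_2$.

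Choose $\omega_1,\omega_2\in\Omega$ with $\operatorname{Re}\omega_1=-1$ and $\operatorname{Re}\omega_2^{-1}=-\sigma_2$, and put $G_1=\operatorname{Gr}(1,\omega_1)$. The matrices
$$|\omega_2|^{-2}\operatorname{Gr}(1,\omega_2),\qquad r^{-2}\operatorname{Gr}(1,r)$$
lie in $\Gamma$ and have lower right entry $1$. Their off-diagonal entries are $-\sigma_2\le-1$ and $1/r>0$. Hence some convex combination $G_2\in\Gamma$ has off-diagonal entry $-1$.

Thus $G_1,G_2$ have the form (17), with $\beta_1,\beta_2\ge1$ by positive semidefiniteness. Since $\Gamma$ is a convex cone and $G_0\in\operatorname{int}\Gamma$, Lemma 7 applies for every $T>0$.

Fix a unit vector $e\in\mathbb R^5$. For $j\ge1$, put $x_j=2^{-j}e$ and $r_j=2^{-j-3}$. The balls $B_j=x_j+r_jB$ are disjoint and shrink to the origin. Let $A_j$ be given by Lemma 7 with $T=j/r_j$, and define
$$Ax=\begin{cases}\Lambda_0x_j+r_jA_j\bigl((x-x_j)/r_j\bigr),&x\in B_j,\\ \Lambda_0x,&x\notin\bigcup_jB_j.\end{cases} \tag{22}$$
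If only finitely many of these modifications of $\Lambda_0$ are made, the result lies in $\mathcal C(\Omega)$ by Lemma 5. The class is closed under pointwise limits, so $A\in\mathcal C(\Omega)$.

Suppose that $\Psi$ is a $\zeta$-strongly monotone kernel of $A$. Then $y\mapsto\Psi(x_j+r_jy)$ is $\zeta r_j$-strongly monotone on $B$ and satisfies (1) there with $A_j$. By (18),
$$\sup_{B_j}\|\Psi\|\ge\frac{\zeta j}{1+|\omega_0|}\longrightarrow\infty.$$
This contradicts Lemma 4 at the origin.

Finally, write $H=\mathbb R^5\oplus H'$. The operator $A\oplus rI$ lies in $\mathcal C(\Omega)$, since each $q$ is additive over orthogonal sums. A kernel of this operator, restricted to $\mathbb R^5$ and projected onto $\mathbb R^5$, would be a kernel of $A$. Hence (c) fails. □

**Theorem 11.** *Let $H$ and $\Omega$ be as in Theorem 10.*

(i) *Suppose that $\sigma_1\sigma_2<1$, and take $\Psi=\lambda I+A$ and $\varsigma$ as in (21). Assume that $\alpha_n\to0$, $\limsup\kappa_n<1$, and $0<\inf\mu_n\le\sup\mu_n<2\varsigma$. Then Algorithm 9 converges strongly to the solution of Problem 8 whenever one exists.*

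(ii) *Suppose that $\sigma_1\sigma_2\ge1$. Then some $A\in\mathcal C(\Omega)$ has the following property. For every strongly monotone surjection $\Psi$, and all parameters with $\sup\mu_n<\infty$ and $\inf\varpi_n>0$, there are $b$, $\varrho$, and $u_0$ such that Problem 8 has a solution $x^*\ne u_0$, but $u_n=u_0$ for all $n$.*

*Proof.* (i) Put $y_n=\Psi(u_n)$ and $y^*=\Psi(x^*)$. As in [1],
$$\|v_n-y^*\|^2\le\|y_n-y^*\|^2-\mu_n(2\varsigma-\mu_n)\|Au_n-b\|^2.$$
By (R1), $\|Au_n-b\|$ is at least a fixed positive multiple of $\|y_n-y^*\|$. Hence $\|v_n-y^*\|\le\gamma\|y_n-y^*\|$ for a constant $\gamma<1$. Lemma 2 then gives
$$\|y_{n+1}-y^*\|\le\bigl(\kappa_n+(1-\kappa_n)\gamma\bigr)\|y_n-y^*\|+\alpha_n\|y^*\|.$$
So $y_n\to y^*$, and $u_n\to x^*$ by strong monotonicity.

(ii) By Theorem 10, choose $A\in\mathcal C(\Omega)$ without a kernel. Given $\Psi$, the operator $W=A\Psi^{-1}$ is not monotone. Choose $p_1,p_2$ with $\langle Wp_1-Wp_2,p_1-p_2\rangle<0$, and let $\bar y$ be the point of $[p_1,p_2]$ nearest to the origin. At least one of
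$$\langle Wp_1-W\bar y,p_1-p_2\rangle,\qquad\langle W\bar y-Wp_2,p_1-p_2\rangle$$
is negative. The corresponding endpoint $y^*\in\{p_1,p_2\}$ satisfies
$$\langle W\bar y-Wy^*,\bar y-y^*\rangle<0,\qquad\langle\bar y,y^*-\bar y\rangle\ge0. \tag{23}$$

Put $S=[\bar y,y^*]$, $b=Wy^*$, and $u_0=\Psi^{-1}(\bar y)$. Define
$$\varrho(x,y)=C_1\bigl(\operatorname{dist}(y,S)-\operatorname{dist}(x,S)\bigr),\qquad C_1=\frac{\|\bar y\|+\|Au_0-b\|\sup\mu_n}{\inf\varpi_n}.$$
Then (F1)–(F4) hold and $\operatorname{EP}(\varrho)=S$. Thus $x^*=\Psi^{-1}(y^*)\ne u_0$ solves Problem 8.

Suppose that $u_n=u_0$, and put
$$h_n=(1-\alpha_n)v_n-\bar y=-\alpha_n\bar y-(1-\alpha_n)\mu_n(Au_0-b).$$
By (23), $\langle h_n,y^*-\bar y\rangle\le0$. Also $\|h_n\|\le C_1\varpi_n$. For $y\in H$ with projection $y_S$ onto $S$, it follows that
$$\langle h_n,y-\bar y\rangle\le\langle h_n,y-y_S\rangle\le\varpi_n\varrho(\bar y,y).$$
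By (5), $z_n=\bar y$, and so $u_{n+1}=u_0$. □

The last result specializes the criterion to an angle bound. It also shows that, for fixed $M/m$, the shift has the best possible order of conditioning as the threshold is approached.

**Corollary 12.** *Let $\dim H\ge5$, $0<m<M$, and $\pi/2<\theta\le\pi$. Consider the class of all $A:H\to H$ such that, for all $u,v$,*
$$\begin{gathered}m\|u-v\|\le\|Au-Av\|\le M\|u-v\|,\\ \langle Au-Av,u-v\rangle\ge\cos\theta\,\|Au-Av\|\,\|u-v\|.\end{gathered}$$
*Put $K=M/m$ and $d=1-K\cos^2\theta$.*

(i) *Every member has a kernel if and only if $d>0$.*

(ii) *If $d>0$, every member has an $L$-Lipschitz, $\zeta$-strongly monotone kernel with $L/\zeta\le4\sqrt K/d$. For some member, every such kernel has $L/\zeta\ge1/(4d)$.*

*Proof.* The angle bound is equivalent to the quadratic inequalities
$$2\langle x,y\rangle+|\cos\theta|\bigl(\tau\|x\|^2+\tau^{-1}\|y\|^2\bigr)\ge0,\quad\tau>0,$$
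for $x=u-v$ and $y=Au-Av$. So the class is $\mathcal C(\Omega)$ with
$$\Omega=\{\omega:m\le|\omega|\le M,\ |\arg\omega|\le\theta\}.$$
Here $\sigma_1=M|\cos\theta|$ and $\sigma_2=|\cos\theta|/m$, and Theorem 10 gives (i).

For (ii), rescale so that $mM=1$. Then $\sigma_1=\sigma_2=\sqrt{1-d}$. The kernel $I+A$ has $L\le2\sqrt K$ and $\zeta=1-\sqrt{1-d}\ge d/2$, which gives the upper bound.

For the lower bound, take $r=1$, $\omega_0=i$, $\beta_1=\beta_2=K$, and $T=1/d-1$. The numbers $\omega$ corresponding to $G_0+TG_1$ and $G_0+TG_2$ have squared moduli $((1+KT)/(1+T))^{\pm1}\in(K^{-1},K)$. They also satisfy
$$\cos^2(\arg\omega)=\frac{T^2}{(1+T)(1+KT)}<\frac{T}{K(1+T)}=\cos^2\theta.$$
Thus both matrices lie in $\operatorname{int}\Gamma$. Let $A$ be given by Lemma 7, and let $\Psi$ be an $L$-Lipschitz, $\zeta$-strongly monotone kernel of $A\oplus I$. Apply (18) to $\Psi-\Psi(0)$, restricted to $B$ and projected onto $\mathbb R^5$. This gives $2L\ge\zeta/(2d)$. □

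*Remark 13.* The construction uses five dimensions, four for the frame and one for its normal. We do not determine the threshold in dimensions two, three, and four. Strong monotonicity, which [1] assumes, is essential to (18), and we make no claim about mappings $\Psi$ that are only strictly monotone.

## References

[1] M. Ma, "Algorithmic approach to the split problems," *Abstract and Applied Analysis*, vol. 2013, Article ID 218964, 7 pages, 2013.

[2] M. A. Noor, "Some developments in general variational inequalities," *Applied Mathematics and Computation*, vol. 152, no. 1, pp. 199–277, 2004.

[3] C. S. Ballantine and C. R. Johnson, "Accretive matrix products," *Linear and Multilinear Algebra*, vol. 3, pp. 169–185, 1975.

[4] T. K. Nilssen, "Weakly positive definite matrices," Research Report 2005-07, Simula Research Laboratory, 2005.

[5] S. Adly, M. G. Cojocaru, and B. K. Le, "State-dependent sweeping processes: asymptotic behavior and algorithmic approaches," *Journal of Optimization Theory and Applications*, vol. 202, pp. 932–948, 2024.

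[6] B. K. Le, M. N. Dao, and M. Théra, "Solving non-monotone inclusions using monotonicity of pairs of operators," arXiv:2501.13637, 2025.

[7] B. K. Le, Z. Mazgouri, and M. Théra, "Monotonicity of pairs of operators and generalized inertial proximal method," arXiv:2601.12738, 2026.

[8] H. Qu, Y. Wu, and T. Chaffey, "Splitting compositions of monotone operators," arXiv:2610.39480, 2026.

[9] R. Connelly, E. D. Demaine, and G. Rote, "Straightening polygonal arcs and convexifying polygonal cycles," *Discrete & Computational Geometry*, vol. 30, pp. 205–239, 2003.

[10] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, vol. 60, pp. 383–396, 1954.

[11] N. H. Kuiper, "On $C^1$-isometric imbeddings. I," *Indagationes Mathematicae*, vol. 17, pp. 545–556, 1955.

[12] S. Conti, C. De Lellis, and L. Székelyhidi Jr., "$h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings," in *Nonlinear Partial Differential Equations*, vol. 7 of *Abel Symposia*, pp. 83–116, Springer, 2012.

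[13] S. Müller and V. Šverák, "Convex integration for Lipschitz mappings and counterexamples to regularity," *Annals of Mathematics*, vol. 157, pp. 715–742, 2003.

[14] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022.

[15] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, no. 1, pp. 117–136, 2005.

[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[17] R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," *Michigan Mathematical Journal*, vol. 16, pp. 397–407, 1969.
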